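# A SHORT EXISTENCE PROOF FOR PRE-VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Lin proved that a pre-vector variational inequality on a nonempty compact convex set has a solution when the operator is η-monotone and pre-v-hemicontinuous, and η vanishes on the diagonal and satisfies convexity and continuity conditions. We derive this theorem from three inequalities and one application of Brouwer's theorem to an explicit self-map of a polytope. The argument also covers noncompact convex sets under Lin's coercivity condition.

## 1. Introduction

In what follows $X$ and $Y\neq\{0\}$ are real Banach spaces, and $L(X,Y)$ is the space of bounded linear operators between them. The space $Y$ is ordered by a convex cone $D\ne Y$ with nonempty interior. Given a nonempty convex set $E\subseteq X$ and maps $T:E\to L(X,Y)$ and $\eta:E\times E\to X$, we study the following problem.

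**PRE-VVIP.** Find $\bar x\in E$ such that
$$\langle T(\bar x),\eta(y,\bar x)\rangle\not<0\quad\text{for all }y\in E.$$

When $T$ is the derivative of an η-invex function, solutions are weak minima of that function. The case $\eta(y,x)=y-x$ is the vector variational inequality, which originates with Giannessi [4].

In [8, Theorem 1], Lin established the main existence theorem for Pre-VVIP. His proof first shows that the problem is equivalent to a second one, of Minty type. It then attaches a set-valued map to each problem, verifies that both are KKM maps, and applies Fan's infinite-dimensional KKM lemma [3].

Later treatments of related monotone problems also pass through set-valued maps. Huang and Fang [6], Zeng and Yao [11], and Ceng, Lin and Yao [2] use Brouwer's theorem for results in which other assumptions replace monotonicity, but use Fan's lemma in the monotone or pseudomonotone case. Kum and Kim [7] use the Fan–Browder fixed point theorem.

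In this paper we prove Lin's theorem directly. If no solution existed, we could assign to each point $v$, continuously, a point $g(v)$ at which the inequality for $v$ fails. Such a map has no fixed point, contrary to Brouwer's theorem. The second problem, the equivalence lemma, the set-valued maps and Fan's lemma are not needed. Only Brouwer's theorem is quoted, and Remark 2 explains why a result of that strength cannot be avoided.

The ingredients are classical. Moving a short distance along a segment is Minty's device [9], which also underlies [8, Lemma 1]. Gluing local choices by a partition of unity is the method by which Browder [1] proved the Fan–Browder theorem, and his argument is the closest antecedent of ours. The weights are those of the Schauder projection [10]. Our contribution is a shorter route to Lin's theorem by these means.

The argument also proves the noncompact result [8, Theorem 2]. The published proof of that result appeals to the continuity of $T$, which is not among its hypotheses, and ours does not need it. We do not treat the separate results [8, Theorems 3–5] on problems with set-valued data.

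## 2. Preliminaries

We write $\langle A,x\rangle$ for the value of $A\in L(X,Y)$ at $x$. For $a,b\in Y$, the relation $a\leqslant b$ means $b-a\in D$, and $a<b$ means $b-a\in\operatorname{int}D$. The set $\{a:a<0\}$ is open, convex and invariant under multiplication by positive numbers. It does not contain $0$, because $D\neq Y$. Since $D+\operatorname{int}D\subseteq\operatorname{int}D$, the relations $a\leqslant b<0$ imply $a<0$.

The first two definitions are those of [8].

**Definition 1.** The map $T$ is *η-monotone* if $\langle T(y),\eta(x,y)\rangle\leqslant\langle T(x),\eta(x,y)\rangle$ for all $x,y\in E$.

**Definition 2.** The map $T$ is *pre-v-hemicontinuous* if, for all $x,y\in E$,
$$\langle T(x+t(y-x)),\eta(y,x)\rangle\to\langle T(x),\eta(y,x)\rangle\quad\text{as }t\downarrow0.$$

**Definition 3.** A map $h:E\to Y$ is *convex* if $h(tu+(1-t)v)\leqslant th(u)+(1-t)h(v)$ for all $u,v\in E$ and $0<t<1$. A function $h:E\to\mathbb R$ is *strongly quasiconvex* if $h(tu+(1-t)v)<\max\{h(u),h(v)\}$ for all distinct $u,v\in E$ and $0<t<1$.

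**Brouwer's theorem.** *Every continuous self-map of a nonempty compact convex subset of a finite-dimensional real normed space has a fixed point.*

## 3. Main results

**Theorem 1** (Lin). *Let $E\subseteq X$ be nonempty, compact and convex. Suppose that*

(a) *$\eta(x,x)=0$ for all $x\in E$, and $\eta(y,\cdot)$ is continuous for each $y\in E$;*

(b) *$T$ is η-monotone and pre-v-hemicontinuous;*

(c) *$u\mapsto\langle T(x),\eta(u,y)\rangle$ is convex for all $x,y\in E$.*

*Then Pre-VVIP has a solution.*

**Proof.** Suppose there is no solution. Given $x\in E$, choose $y\in E$ with $\langle T(x),\eta(y,x)\rangle<0$, and put $z=x+t(y-x)$. For sufficiently small $t\in(0,1)$,
$$\langle T(z),\eta(z,x)\rangle\leqslant t\,\langle T(z),\eta(y,x)\rangle<0.\tag{1}$$
Here the first inequality follows from (c) and $\eta(x,x)=0$, and the second from hemicontinuity. Fix such a $z$. By monotonicity and the continuity of $\eta(z,\cdot)$, there is $r>0$ such that
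$$\langle T(v),\eta(z,v)\rangle\leqslant\langle T(z),\eta(z,v)\rangle<0\quad\text{for all }v\in E\text{ with }\|v-x\|<r.\tag{2}$$

Finitely many of these open balls cover $E$. Denote their centres, radii and associated points by $x_i$, $r_i$ and $z_i$, for $1\leqslant i\leqslant m$. Define continuous maps on $E$ by
$$w_i(v)=\max\{0,\,r_i-\|v-x_i\|\},\qquad p_i(v)=\frac{w_i(v)}{\sum_k w_k(v)},\qquad g(v)=\sum_i p_i(v)z_i .$$
The map $g$ sends the polytope $\operatorname{conv}\{z_1,\dots,z_m\}\subseteq E$ into itself, so it has a fixed point $v$ by Brouwer's theorem. Then (c), together with (2) for each $i$ such that $p_i(v)>0$, gives
$$0=\langle T(v),\eta(g(v),v)\rangle\leqslant\sum_i p_i(v)\,\langle T(v),\eta(z_i,v)\rangle<0,\tag{3}$$
a contradiction. ∎

**Remark 1.** Theorem 1 contains [8, Theorem 1] in full. That statement also requires $D$ to be closed, η to take values in $E$, and the polar cone $D^*$ to have nonempty interior. The last condition implies our assumption $D\neq Y$, since the polar cone of $Y$ is $\{0\}$.

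**Remark 2.** Lin's theorem in turn implies Brouwer's theorem for balls, from which the general form follows by retraction. We adapt the usual deduction from the Hartman–Stampacchia theorem; see [5, Proposition 4.1].

Let $E$ be the closed Euclidean unit ball of $\mathbb R^d$, let $f:E\to E$ be continuous, and let $e$ be a unit vector. Take $Y=\mathbb R$, $D=\mathbb R_+$ and
$$\langle T(x),u\rangle=e\cdot u,\qquad \eta(u,x)=\tfrac14\big[(x-f(x))\cdot(u-x)\big]\,e\in E .$$
Conditions (a)–(c) hold because $T$ is constant and η is continuous, affine in $u$ and zero on the diagonal. Testing a solution $\bar x$ against $y=f(\bar x)$ gives $-\|\bar x-f(\bar x)\|^2\geqslant0$, so $f(\bar x)=\bar x$.

We now pass to noncompact sets. Under condition (c′), the next result is [8, Theorem 2].

**Theorem 2.** *Let $E\subseteq X$ be nonempty and convex. Assume* (a) *and* (b), *together with either* (c) *or*

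(c′) *$Y=\mathbb R^n$, $D=\mathbb R^n_+$, $T=(T_1,\dots,T_n)$, and $u\mapsto\langle T_j(x),\eta(u,y)\rangle$ is strongly quasiconvex for all $x,y\in E$ and all $j$.*

*Suppose there is a compact convex set $K\subseteq E$ such that every $x\in E\setminus K$ satisfies $\langle T(x),\eta(y,x)\rangle<0$ for some $y\in K$. Then Pre-VVIP has a solution in $K$.*

**Proof.** We first check that (c′) can replace (c) in the proof of Theorem 1, where (c) was used only in (1) and (3).

In the setting of (1) we have $y\neq x$, and hemicontinuity gives $\langle T(z),\eta(y,x)\rangle<0$. Hence, for every $j$,
$$\langle T_j(z),\eta(z,x)\rangle<\max\{\langle T_j(z),\eta(y,x)\rangle,\,0\}=0,$$
and (2) follows as before. By induction, the value of a strongly quasiconvex function at a convex combination of finitely many points is at most its largest value at those points. So (3) can be replaced by
$$0=\langle T_j(v),\eta(g(v),v)\rangle\leqslant\max_{i:\,p_i(v)>0}\langle T_j(v),\eta(z_i,v)\rangle<0 .$$
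Thus Theorem 1 holds under either condition.

The hypotheses force $K$ to be nonempty. Suppose it contains no solution. The derivation of (2) used only that $x$ is not a solution, and did not use compactness. We can therefore cover $K$ by open balls $B_1,\dots,B_m$ and choose $z_1,\dots,z_m\in E$ such that
$$\langle T(v),\eta(z_i,v)\rangle<0\quad\text{for all }v\in E\cap B_i.\tag{4}$$
The convex set $A=\operatorname{conv}(K\cup\{z_1,\dots,z_m\})\subseteq E$ is compact, being a continuous image of the product of $K$ and a simplex. By the compact case, the problem restricted to $A$ has a solution $v$. Since $K\subseteq A$, the hypothesis on $K$ forces $v\in K$. Then $v\in B_i$ for some $i$. As $z_i\in A$, inequality (4) contradicts the choice of $v$. ∎

## References

[1] F.E. Browder, 'The fixed point theory of multi-valued mappings in topological vector spaces', *Math. Ann.* **177** (1968), 283–301.

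[2] L.-C. Ceng, Y.-C. Lin and J.-C. Yao, 'On generalized strong vector variational-like inequalities in Banach spaces', *J. Inequal. Appl.* (2007), Article ID 94092.

[3] K. Fan, 'A generalization of Tychonoff's fixed point theorem', *Math. Ann.* **142** (1961), 305–310.

[4] F. Giannessi, 'Theorems of alternative, quadratic programs and complementarity problems', in *Variational Inequalities and Complementarity Problems*, (R.W. Cottle, F. Giannessi and J.-L. Lions, Editors) (Wiley, Chichester, 1980), pp. 151–186.

[5] P. Gourdel, C. Le Van, N.-S. Pham and C. Tran Viet, 'Hartman–Stampacchia theorems, Gale–Nikaidô–Debreu lemma, and Brouwer and Kakutani fixed-point theorems', arXiv:2604.05603 (2026).

[6] N.-J. Huang and Y.-P. Fang, 'On vector variational inequalities in reflexive Banach spaces', *J. Global Optim.* **32** (2005), 495–505.

[7] S. Kum and W.K. Kim, 'An extension of vector variational inequalities with operator solutions', *RIMS Kôkyûroku* **1365**, 146 ff.

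[8] L.-J. Lin, 'Pre-vector variational inequalities', *Bull. Austral. Math. Soc.* **53** (1996), 63–70.

[9] G.J. Minty, 'Monotone (nonlinear) operators in Hilbert space', *Duke Math. J.* **29** (1962), 341–346.

[10] J. Schauder, 'Der Fixpunktsatz in Funktionalräumen', *Studia Math.* **2** (1930), 171–180.

[11] L.-C. Zeng and J.-C. Yao, 'Existence of solutions of generalized vector variational inequalities in reflexive Banach spaces', *J. Global Optim.* **36** (2006), 483–497.
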